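# Sharp Convergence Criteria for the Secant Method on the Real Line Under the Gamma Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Secant method for one real equation under the $(\gamma_0,\gamma)$ condition of Argyros. Let $\beta$ bound the Newton correction at the initial point, and let the first Secant step have length at most $1/(4\gamma_0)$. If $\gamma\le2\gamma_0$, the method converges whenever $\beta\gamma_0\le3-2\sqrt2$. This criterion does not involve $\gamma$, and beyond it the equation may have no solution. It is no longer sufficient when $\gamma\ge3\gamma_0$. If only the center part of the condition is assumed, the best constant is $0.16076\ldots$, which we obtain in closed form.

**AMS (MOS) Subject Classification Codes:** 65H05, 65G99, 47J25.

**Key Words:** Secant method, gamma condition, center condition, semilocal convergence, sharp criterion, periodic orbit.

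## 1. Introduction

We consider an equation

$$F(x)=0 \tag{1.1}$$

and the Secant method

$$x_{n+1}=x_n-[x_{n-1},x_n]^{-1}F(x_n)\quad(n\ge0), \tag{1.2}$$

where $[x,y]$ is a divided difference of $F$. The semilocal problem is to decide whether (1.2) converges from smoothness bounds around $x_0$ and from the initial data

$$|x_0-x_{-1}|\le a,\qquad |x_1-x_0|\le b,\qquad |F'(x_0)^{-1}F(x_0)|\le\beta. \tag{1.3}$$

For Newton's method, Smale [8] gave a criterion in terms of $\beta\gamma$, where $\gamma$ measures the higher derivatives of an analytic operator. Wang and Han [10] found the best constant, $3-2\sqrt2$, and Wang [9] replaced analyticity by the gamma condition. Yakoubsohn [11] developed a corresponding theory for Secant-type methods and analytic functions.

Argyros [1] introduced a second constant $\gamma_0\le\gamma$, which controls only the distance of $[x,y]$ from $F'(x_0)$. His Theorem 2.7 asserts convergence in Banach spaces if

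$$b\gamma\,\frac{1+2a\gamma}{1+a\gamma}\le3-2\sqrt2. \tag{1.4}$$

There $\gamma_0$ improves the error bounds but not the criterion, and the hope for a weaker criterion is expressed in [1, Remark 2.6]. Condition (1.4) also needs a correction when $a>0$; see Remark 2.9 below.

For Lipschitz-type conditions, sufficient criteria that use both a center and a non-center constant are given in [2], [3], [4]. Center conditions alone were used for Newton's method in [6], and nondifferentiable equations were treated by Secant-like methods in [7]. We know of no published criterion for (1.2) that reaches the limit of guaranteed solvability when the two constants differ.

We obtain such a criterion for real functions of one variable. Put

$$\alpha^*=3-2\sqrt2=0.17157\ldots,\qquad c=\sqrt{\frac{14+2\sqrt5}{11}},\qquad \alpha_c=3-c-\frac2c=0.16076\ldots \tag{1.5}$$

Assume $b\gamma_0\le1/4$. When $\beta\gamma_0\le\alpha^*$, this can be arranged for every $x_{-1}$ with $a\gamma_0\le0.23$. We prove the following.

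- If $\gamma\le2\gamma_0$, then $\beta\gamma_0\le\alpha^*$ implies convergence, and $\alpha^*$ cannot be increased. The statement is false with $3\gamma_0$ in place of $2\gamma_0$.
- Under the center condition alone, $\beta\gamma_0\le\alpha_c$ implies convergence, and $\alpha_c$ cannot be increased.

A criterion involving only $\beta$ and $\gamma$ cannot go beyond $\beta\gamma\le\alpha^*$. We therefore enlarge the admissible range of $\beta$ by the optimal factor $\gamma/\gamma_0$ when $\gamma\le2\gamma_0$, and by at least $0.93\,\gamma/\gamma_0$ for larger ratios.

We do not majorize the steps. We allow the iterates to overshoot the solution, and compare the residuals at successive overshoots. This uses the order of the real line. Unlike [1], we make no claim in dimension greater than one.

## 2. Semilocal Convergence Analysis of Method (1.2)

Throughout,

$$R=1-\frac1{\sqrt2},\qquad u(t)=\frac1{1-t},\qquad \varphi=\frac{1+\sqrt5}2,\qquad I=\Big[x_0-\frac R{\gamma_0},\,x_0+\frac R{\gamma_0}\Big].$$

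We write $[x,y]$ and $[x,y,w]$ for the first and second divided differences of $F$, with $[x_0,x_0]=F'(x_0)$. The iteration stops if it reaches a zero of $F$.

**Definition 2.1** (see [1]). Let $\gamma_0>0$, and let $F:I\to\mathbb R$ be differentiable at $x_0$ with $F'(x_0)\ne0$. The *center condition* holds if, for all distinct $x,y\in I$,

$$|F'(x_0)^{-1}[x,y]-1|\le\int_0^1\frac{dt}{(1-\gamma_0|tx+(1-t)y-x_0|)^2}-1. \tag{2.1}$$

Let $\gamma_0\le\gamma<(2+\sqrt2)\gamma_0$. The *$(\gamma_0,\gamma)$ condition* holds if, in addition, for all $x,y,w\in I$ with $x\ne y$ and $y\ne w$,

$$|F'(x_0)^{-1}([x,y]-[y,w])|\le\int_0^1\!\!\int_0^1\frac{2\gamma\,(t|x-y|+(1-t)|y-w|)\,ds\,dt}{(1-\gamma|\xi(s,t)-x_0|)^3}, \tag{2.2}$$

where $\xi(s,t)=s(tx+(1-t)y)+(1-s)(ty+(1-t)w)$. The upper bound on $\gamma$ keeps the denominator positive on $I$.

**Example 2.2.** If $F$ is Lipschitz, then $[x,y]=\int_0^1F'(tx+(1-t)y)\,dt$. Hence (2.1) holds if

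$$|F'(x_0)^{-1}F'(x)-1|\le(1-\gamma_0|x-x_0|)^{-2}-1\quad\text{a.e. in }I. \tag{2.3}$$

Likewise, (2.2) holds if $F'$ is Lipschitz and

$$|F'(x_0)^{-1}F''(x)|\le2\gamma(1-\gamma|x-x_0|)^{-3}\quad\text{a.e. in }I. \tag{2.4}$$

Set $\alpha=\beta\gamma_0$. The case $F(x_0)=0$ is trivial. After affine changes of $x$ and a rescaling of $F$, we may assume in the lemmas and proofs that

$$x_0=0,\qquad\gamma_0=1,\qquad F'(0)=1,\qquad-\alpha\le F(0)<0.$$

By (2.1), $F$ is continuous and strictly increasing on $I$, and $2-\sqrt2\le[x_{-1},x_0]\le\sqrt2$ for $x_{-1}\in I$. For distinct $x,y\in[0,R]$, condition (2.1) gives

$$2-u(x)u(y)\le[x,y]\le u(x)u(y)\le2. \tag{2.5}$$

Let $x,y,w\in[0,R]$, with $y$ between $x$ and $w$. Then (2.2) is an equality for the function $-t+\gamma t^2/(1-\gamma t)$. Since second divided differences are symmetric, (2.2) implies

$$|[x,y,w]|\le\frac{\gamma}{(1-\gamma x)(1-\gamma y)(1-\gamma w)} \tag{2.6}$$

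for all distinct $x,y,w\in[0,R]$.

Define

$$f(t)=\alpha-t+\frac{t^2}{1-t},\qquad N(t)=t-\frac{f(t)}{f'(t)}.$$

For $\alpha\le\alpha^*$, the function $f$ has a smallest zero $t^*\le R$, and

$$\alpha=3-u(t^*)-\frac2{u(t^*)},\qquad f(t)\le2(R-t)^2u(t),\qquad-f'(t)=2-u(t)^2. \tag{2.7}$$

Since $f$ is strictly convex, $N$ is increasing on $[0,t^*)$ and satisfies $t<N(t)<t^*$ there.

In Lemmas 2.3–2.6 we assume only (2.1), $x_{-1}\in I$, $\alpha\le\alpha^*$ and $b\le1/4$.

**Lemma 2.3.** *The function $F$ has exactly one zero $x^*$ in $I$, and $0<x^*\le t^*$. Let $0\le p'<p<x^*$, and put*

$$q=p-\frac{F(p)}{[p',p]},\qquad L=q-p,\qquad\rho=\sqrt2\,(1-p)\in(1,\sqrt2\,].$$

*Then $p<q\le N(p)<t^*$, and*

$$L\le\frac{\rho\,(R-p)}{1+\rho},\qquad R-q\ge\frac{R-p}{1+\rho},\qquad L\le\rho\,(R-q). \tag{2.8}$$

**Proof.** By (2.5), $F(t)\ge-\alpha+t(2-u(t))=-f(t)$ on $[0,R]$. Thus $F(0)<0\le F(t^*)$, which gives the first assertion.

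Next, $0<-F(p)\le f(p)$ and $[p',p]\ge2-u(p)^2=-f'(p)$. Hence $p<q\le N(p)$.

We have $u(p)=\sqrt2/\rho$ and $R-p=(\rho-1)/\sqrt2$. So (2.7) yields

$$f(p)\le\frac{2(R-p)(\rho-1)}\rho,\qquad-f'(p)=\frac{2(\rho^2-1)}{\rho^2}.$$

Division gives the first inequality in (2.8). The other two are rearrangements of it. $\square$

Call an iterate $x_n$, $n\ge0$, *low* if $x_n<x^*$ and *high* if $x_n>x^*$. An index $n\ge1$ is a *jump* if $x_{n-1}$ and $x_n$ lie on one side of $x^*$ and $x_{n+1}$ lies on the other. The jump is *upward* if $x_n$ is low and *downward* otherwise. We call $x_{n+1}$ its *landing point*. The index $0$ counts as an upward jump if $x_1$ is high.

The next lemma applies as long as the iterates used lie in $[0,R)$.

**Lemma 2.4.** (a) *If $j$ is not a jump and $x_{j+1}\neq x^*$, then $x_{j+1}$ lies between $x^*$ and the latest earlier iterate $x_i$ on its side. Moreover, $|x_{j+1}-x_i|\ge|F(x_i)|/2$.*

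(b) *Let $n$ be a jump, and suppose that the next jump $k$ has the opposite direction. Put $q=x_{n+1}$, and let $r$ be the next iterate on the side of $q$. Then $r$ has index at most $k$. It is the zero of the chord of $F$ through $q$ and a point $\hat p$ that equals $x_n$ or lies between $x_n$ and $x^*$. With $\ell_1=|r-\hat p|$, $\ell_2=|q-r|$ and $\nu=[\hat p,q]$, we have*

$$\ell_1+\ell_2\le|x_{n+1}-x_n|,\qquad\nu\ell_1\le|F(x_n)|,\qquad|F(r)|=([\hat p,r]-\nu)\ell_1=(\nu-[r,q])\ell_2, \tag{2.9}$$

*and*

$$|F(r)|=([\hat p,r]-[r,q])\frac{\ell_1\ell_2}{\ell_1+\ell_2}=|[\hat p,r,q]|\,\ell_1\ell_2. \tag{2.10}$$

**Proof.** (a) Since $j$ is not a jump, $i\in\{j-1,j\}$. In both cases

$$x_{j+1}=x_i-F(x_i)/[x_{j-1},x_j],$$

and the slope lies in $(0,2]$.

(b) The index $n+1$ is not a jump. If $x_{n+2}$ is on the side of $q$, then $r=x_{n+2}$, and we take $\hat p=x_n$.

Otherwise $x_{n+2}$ lies between $x_n$ and $x^*$, and $n+2$ is not a jump. If $x_{n+3}$ were also on the side of $x_n$, the next jump would have the same direction as $n$. Hence $r=x_{n+3}$, and we take $\hat p=x_{n+2}$.

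In both cases $|F(\hat p)|=\nu\ell_1$ and $|F(q)|=\nu\ell_2$, which gives (2.9). Eliminating $\nu$ gives (2.10), the usual remainder of linear interpolation. $\square$

Thus the high iterates decrease except at upward jumps, and the low iterates increase except at downward jumps. We now show that the center condition keeps every landing point in $[0,R)$.

**Lemma 2.5.** *Method (1.2) is well defined, and for all $n\ge0$*

$$0\le x_n<R,\qquad x_n\le\max\{b,t^*\}.$$

*Let $k$ be a downward jump, and let $q,r$ belong to the last upward jump before $k$, as in Lemma 2.4(b). Then*

$$F(x_k)\le F(r),\qquad[x_{k-1},x_k]\ge\mu:=2-u(r)u(q). \tag{2.11}$$

**Proof.** We have $0<x_1\le b\le1/4$. Suppose the bounds hold up to the index $k\ge1$. If $k$ is not a jump, they hold for $x_{k+1}$ by Lemmas 2.3 and 2.4(a). If $k$ is an upward jump, then $x_{k-1}<x_k<x^*$, and Lemma 2.3 applies.

Let $k$ be a downward jump. The first high iterate is a landing point, so there is a last upward jump $n<k$. The next jump after $n$ is downward, so Lemma 2.4(b) applies to $n$.

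The high iterates with indices in $[n+1,k]$ decrease, and the first two are $q$ and $r$. Hence $x_k\le r$ and $x_{k-1}\le q$, which proves (2.11). By (2.5) we also have $F(x_k)\le F(r)-\mu(r-x_k)$. Therefore

$$x_{k+1}\ge x_k-\frac{F(x_k)}\mu\ge r-\frac{F(r)}\mu .$$

It remains to show that $F(r)\le\mu r$.

*Case 1: $q\le1/4$.* Here $\ell_1\le r$ and $\ell_2\le1/4-r$. By (2.5) and (2.10),

$$F(r)\le(u(r)^2-\mu)\,r(1-4r).$$

It suffices to prove $u(r)^2(1-4r)\le\mu(2-4r)$. Since $\mu\ge2-\frac43u(r)=\frac23(1-3r)u(r)$, this follows from

$$4(1-r)(1-2r)(1-3r)-3(1-4r)=1-12r+44r^2-24r^3\ge(1-6r)^2+2r^2>0,$$

where we used $r\le1/4$.

*Case 2: $q>1/4$.* Now $n\ge1$, and (2.8) gives $\ell_1+\ell_2\le q-x_n\le\sqrt2(R-q)$. By (2.10),

$$F(r)\le\frac{\ell_1+\ell_2}2\le\frac{R-q}{\sqrt2}.$$

Since $u(q)>4/3$,

$$\mu\ge2-u(q)^2=(\sqrt2+u(q))\sqrt2\,u(q)(R-q)\ge5(R-q).$$

Thus $F(r)/\mu<0.15$, whereas $r>x_n\ge q-\sqrt2(R-q)>0.18$. $\square$

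Two consecutive upward jumps $n<n'$ with $n\ge1$ form a *round trip* if a downward jump lies between them. The following lemma reduces convergence to an estimate for round trips.

**Lemma 2.6.** *Let $x^*<R$, and put $\bar q=\max\{1/4,N(x^*)\}<R$ and $m=2-u(\bar q)^2$. Suppose that there is $\theta<1$ with*

$$|F(x_{n'})|\le\theta\,|F(x_n)|\quad\text{for every round trip }n<n'. \tag{2.12}$$

*Then $|x_j-x^*|\le A\lambda^j$ for all $j\ge0$, where $A$ and $\lambda<1$ depend only on $m$ and $\theta$.*

**Proof.** By Lemmas 2.3–2.5, $x^*$ and all $x_j$ with $j\ge0$ lie in $[0,\bar q]$. All the slopes that occur, including $[x_{-1},x_0]$, lie in $[m,2]$. Put $\theta_0=1-m/2$. We use two facts:

- If an iterate is not a landing point, its residual $|F|$ is at most $\theta_0$ times that of the previous iterate on its side. This follows from Lemma 2.4(a).
- At a jump $j$, we have $|F(x_{j+1})|\le2|x_{j+1}-x_j|\le(2/m)|F(x_j)|$.

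Let $n$ be $0$ or an upward jump. Let $n'>n$ be the next upward jump, with $n'=\infty$ if there is none. We claim that

$$|F(x_j)|\le A_0\,\theta_0^{(j-n)/2}|F(x_n)|\quad(n<j\le n'),\qquad A_0=\Big(\frac2{m\theta_0}\Big)^2. \tag{2.13}$$

If $n=0$ is not a jump, all these iterates are low, and the claim is immediate. So let $n$ be a jump.

Suppose $x_j$ is high. No two consecutive terms of $x_{n+1},\dots,x_j$ are low, so at least half of these terms are high. Hence

$$|F(x_j)|\le\frac2m\,\theta_0^{(j-n)/2-1}|F(x_n)|.$$

Suppose $x_j$ is low and there is a downward jump in $(n,j)$. Let $k$ be the last one. At least half of $x_{k+1},\dots,x_j$ are low, so

$$|F(x_j)|\le\frac2m\,\theta_0^{(j-k)/2-1}|F(x_k)|.$$

Together with the bound for the high iterate $x_k$, this gives (2.13).

Suppose finally that $x_j$ is low and there is no such jump. Then at least half of $x_{n+1},\dots,x_j$ are low, and (2.13) holds with $A_0$ replaced by $1$.

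For $1\le n<n'<\infty$, it follows from these estimates and (2.12) that

$$|F(x_{n'})|\le\min\big\{\max\{\theta,\theta_0\},\ A_0\theta_0^{(n'-n)/2}\big\}\,|F(x_n)|.$$

The minimum is at most $\lambda^{n'-n}$ for some $\lambda\in[\sqrt{\theta_0},1)$ depending only on $m$ and $\theta$. Applying (2.13) to the first and last blocks of indices gives $|F(x_j)|\le A_0^2\lambda^j\alpha^*$. Finally, $|x_j-x^*|\le|F(x_j)|/m$. $\square$

We can now prove the main result, which we state without normalization.

**Theorem 2.7.** *Let $F:I\to\mathbb R$ satisfy the center condition (2.1). Let $x_{-1}\in I$, let $b$ and $\beta$ be as in (1.3), and assume $b\gamma_0\le1/4$. Put $\alpha=\beta\gamma_0$, and suppose that one of the following holds:*

(A) *condition (2.2) holds with $\gamma\le2\gamma_0$, and $\alpha\le3-2\sqrt2$;*

(B) *$\alpha\le\alpha_c$.*

*Then the Secant method (1.2) is well defined and converges to the unique zero $x^*$ of $F$ in $I$. For $n\ge0$,*

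$$|x_n-x_0|\le\max\{b,\,t^*/\gamma_0\},\qquad|x^*-x_0|\le t^*/\gamma_0,\qquad t^*=\frac{1+\alpha-\sqrt{(1+\alpha)^2-8\alpha}}4 .$$

*If the inequality for $\alpha$ is strict, then $\gamma_0|x_n-x^*|\le A\lambda^n$, where $A$ and $\lambda<1$ depend only on $\alpha$. If (A) holds with $\alpha<3-2\sqrt2$, then also*

$$|x_{n+1}-x^*|\le A_1\gamma_0\,|x_n-x^*|\,|x_{n-1}-x^*|\quad(n\ge1), \tag{2.14}$$

*where $A_1$ depends only on $\alpha$. In that case the R-order of convergence is at least $(1+\sqrt5)/2$.*

**Proof.** Existence, uniqueness and the location of the iterates follow from Lemmas 2.3 and 2.5.

If $x^*=R$, all iterates are low. They increase by at least $|F(x_n)|/2$ at each step, so $F(x_n)\to0$ and $x_n\to x^*$.

Let $x^*<R$. By Lemma 2.6 it suffices to prove (2.12). Fix a round trip $n<n'$, and let $k$ be the last downward jump in it. Lemma 2.4(b) applies to both $n$ and $k$. Denote the resulting points by $r$ and $r'$, respectively. By (2.11) and Lemma 2.4(a),

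$$F(x_k)\le F(r),\qquad|F(x_{n'})|\le|F(r')|. \tag{2.15}$$

*Assume (A).* Use the notation of Lemma 2.3 with $p=x_n$ and $q=x_{n+1}$. The iterates with indices in $[n,n']$ lie in $[0,q]$. By (2.6), their second divided differences are bounded in absolute value by

$$C=\frac2{(1-2q)^3}.$$

By (2.8) and $\rho\le\sqrt2$,

$$1-2q=\sqrt2-1+2(R-q)\ge\sqrt2-1+\frac{\sqrt2\,(\rho-1)}{1+\sqrt2}\ge(\sqrt2-1)\rho .$$

Consequently,

$$C\rho^3\le2(1+\sqrt2)^3<28.2. \tag{2.16}$$

For $x,y\in[p,R]$, write $1-x=1/\sqrt2+(R-x)$, and similarly for $y$. This gives

$$2-u(x)u(y)=u(x)u(y)\big(2(1-x)(1-y)-1\big)\ge\frac{2\sqrt2}{\rho^2}\big((R-x)+(R-y)\big).$$

By (2.8), $R-q\ge L/\rho$ and $R-p\ge2L/\rho$. Hence, with $\ell_2=q-r$,

$$\mu\ge\frac{2\sqrt2\,(2L+\ell_2)}{\rho^3},\qquad|F(x_n)|\ge(2-u(p)^2)L\ge\frac{8\sqrt2\,L^2}{\rho^3}. \tag{2.17}$$

For $0\le s\le1$,

$$\frac{s(1-s)}{2+s}=5-(2+s)-\frac6{2+s}\le5-2\sqrt6 .$$

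So (2.10), (2.11) and (2.17) bound the length of the downward step:

$$L':=x_k-x_{k+1}\le\frac{F(r)}\mu\le\frac{C\rho^3}{2\sqrt2}\cdot\frac{(L-\ell_2)\ell_2}{2L+\ell_2}\le\frac{C\rho^3(5-2\sqrt6)}{2\sqrt2}\,L .$$

Applying (2.10) at the jump $k$ gives $|F(r')|\le CL'^2/4$. From (2.15)–(2.17) we conclude that

$$\frac{|F(x_{n'})|}{|F(x_n)|}\le\frac{(C\rho^3)^3(5-2\sqrt6)^2}{256\sqrt2}<\frac{28.2^3}{97\cdot362}<\frac23 .$$

This is (2.12).

*Assume (B).* The function $3-v-2/v$ increases on $[1,\sqrt2]$, so (1.5) and (2.7) give $u(t^*)\le c$. Since there is a round trip, Lemma 2.3 shows that $x^*<t^*$. It also shows that the iterates with indices in $[n-1,n']$ lie in $[0,N(x^*)]$.

Put $v=u(N(x^*))<c$ and $m_1=2-v^2$. The slopes on this interval lie in $[m_1,v^2]$. Since

$$\frac{c^2}{2-c^2}=3+\sqrt5,$$

there is $K\in(2,3+\sqrt5)$ such that these slopes lie in $[m_1,M]$, where $M=Km_1$.

We have $K^2-6K+4<0$, that is, $2/K+2/(K-2)>1$. So we can choose $\theta\in[\frac{K-1}{K+1},1)$ with

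$$\frac{1+\theta}K+\frac{\theta(1+\theta)}{K-1-\theta}>1. \tag{2.18}$$

Put $y=|F(x_n)|$, and suppose that $|F(r)|\ge\theta y$. By (2.9),

$$(M-\nu)\ell_1\ge\theta y\ge\theta\nu\ell_1,\qquad(\nu-m_1)\ell_2\ge\theta y,\qquad\ell_1+\ell_2\le y/m_1 .$$

Thus $m_1<\nu\le M/(1+\theta)\le(M+m_1)/2$. On this range the function $\nu\mapsto(M-\nu)^{-1}+(\nu-m_1)^{-1}$ decreases. Therefore

$$1\ge\theta m_1\Big(\frac1{M-\nu}+\frac1{\nu-m_1}\Big)\ge\frac{1+\theta}K+\frac{\theta(1+\theta)}{K-1-\theta},$$

which contradicts (2.18). Hence $|F(r)|<\theta|F(x_n)|$.

The same argument at the jump $k$ gives $|F(r')|<\theta F(x_k)$. Now (2.15) yields (2.12), and convergence is proved in both cases.

If the inequality for $\alpha$ is strict, we may use $t^*$ in place of $N(x^*)$ in the definitions of $m$ and $v$. Then $m$ and $\theta$ depend only on $\alpha$. Finally, (2.14) follows from (2.6) and the identity

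$$x_{n+1}-x^*=\frac{[x_{n-1},x_n,x^*]}{[x_{n-1},x_n]}\,(x_n-x^*)(x_{n-1}-x^*).\qquad\square$$

We next show that both thresholds are best possible, and that (A) needs some bound on $\gamma/\gamma_0$. Cycles of period four for the real Secant method are known; see Garijo and Jarque [5]. Here the cycle must be compatible with Definition 2.1 and must be reached from $x_0$.

**Theorem 2.8.** *Let $x_0=0$ and $\gamma_0=1$. In each of the following statements, $F'(0)=1$ and $F(0)=-\alpha$.*

(a) *For every $\alpha>\alpha^*$, some $F$ satisfies the $(1,\gamma)$ condition for all $\gamma\in[1,2+\sqrt2)$ and has no zero in $I$.*

(b) *For every $\alpha\in(\alpha_c,\alpha^*]$, some $F$ satisfies the center condition, and its Secant sequence has $x_1=\alpha$ and eventually has period four.*

(c) *For some $\alpha<\alpha^*$, some $F$ satisfies the $(1,\gamma)$ condition for all $\gamma\in[3,2+\sqrt2)$, and its Secant sequence has $x_1=\alpha$ and eventually has period four.*

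*In (b) and (c), $x_{-1}$ may be any point of $[-R,0)$.*

**Proof.** (a) The function

$$F(x)=x-\alpha-\frac{x^2}{1-|x|} \tag{2.19}$$

satisfies (2.3) and (2.4). It is negative on $I$ when $\alpha>\alpha^*$.

For (b) and (c), let $t_0=0$, $t_1=\alpha$, and let $t_2,t_3,\dots$ be the subsequent Secant iterates of $f$. They increase to $t^*$. For an index $n\ge1$ to be chosen, put

$$m=-f'(t_n),\qquad\mu=\frac{f(t_{n-1})-f(t_n)}{t_n-t_{n-1}}>m,\qquad p=t_{n+1},\qquad z=N(t_n),$$

$$L=z-p,\qquad h=\frac L{\varphi^2},\qquad J=m(2L-h).$$

Then $t_n<p<z<R$ and $(p-t_n)/L=m/(\mu-m)$. We shall choose $n$ so that

$$m>\mu-m, \tag{2.20}$$

which ensures that $p+h-L>t_n$.

Let $S$ be a nondecreasing Lipschitz function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define

$$F(x)=\begin{cases}x-\alpha,&-R\le x\le0,\\ -f(x),&0\le x\le t_n,\\ m(x-z)+J\,S\big((x-p)/h\big),&t_n\le x\le R.\end{cases}$$

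Then $x_j=t_j$ for $0\le j\le n+1$, and $x_{n+2}=z$. At the points

$$p+h-L,\qquad p,\qquad p+h,\qquad z,$$

the values of $F$ are $-J$, $-mL$, $mL$ and $J$, respectively.

Since $L^2=3Lh-h^2$, the chord through $p$ and $z$ vanishes at $p+L^2/(3L-h)=p+h$. The chord through $z$ and $p+h$ has slope $m$ and vanishes at $p+h-L$. The four values are antisymmetric about $p+h/2$, so the next two iterates are $p$ and $z$. The sequence therefore has period four from the index $n+1$ on.

The function $F$ satisfies (2.3) provided that

$$F'\le u(t_n)^2=2-m\quad\text{a.e. on }[p,p+h]. \tag{2.21}$$

We now let $n\to\infty$. If $\alpha<\alpha^*$, then $m$ and $\mu$ have the same positive limit, so (2.20) holds for large $n$.

If $\alpha=\alpha^*$, put $\tau_j=R-t_j$. From $f(t)=2(R-t)^2u(t)$ we obtain, as in [1],

$$\tau_{j+1}^{-1}=\tau_j^{-1}+\tau_{j-1}^{-1}+\sqrt2 .$$

Hence $\tau_j/\tau_{j+1}\to\varphi$, and

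$$\frac m{\tau_n}\to4\sqrt2,\qquad\frac\mu m\to\frac{1+\varphi}2<2,\qquad\frac L{\tau_n}\to\frac1\varphi-\frac12. \tag{2.22}$$

Again (2.20) holds for large $n$.

(b) Take $S(s)=s$ on $[0,1]$. On $(p,p+h)$ we have $F'=2\varphi^2m=(3+\sqrt5)m$. Thus (2.21) is equivalent to $u(t_n)\ge c$. This holds for large $n$, because $\alpha>\alpha_c$ implies $u(t^*)>c$.

(c) First let $\alpha=\alpha^*$. Take $S(s)=2s^2$ on $[0,\frac12]$ and $S(s)=1-2(1-s)^2$ on $[\frac12,1]$. Then $F'$ is Lipschitz on $I$, and (2.4) holds outside $[p,p+h]$ for every admissible $\gamma$.

On $[p,p+h]$ we have $F'<10m$. Since $m\to0$, (2.21) holds strictly for large $n$. By (2.22), almost everywhere on this interval,

$$|F''|=\frac{4J}{h^2}=4\varphi^2(2\varphi^2-1)\frac mL\ \longrightarrow\ \frac{16\sqrt2\,\varphi^2(2\varphi^2-1)}{\varphi^{-1}-\frac12}<2200 .$$

For $\gamma\ge3$, the right side of (2.4) on $[p,p+h]$ is at least $6(1-3p)^{-3}$, which tends to $6(1-3R)^{-3}>3300$.

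Fix $n$ so large that (2.20), (2.21) and this last comparison hold strictly. By continuity, they remain valid when $\alpha$ is decreased slightly. $\square$

Thus the supremum of the ratios $\gamma/\gamma_0$ for which case (A) of Theorem 2.7 remains true lies in $[2,3]$. We have not determined its exact value.

**Remark 2.9.** (a) For $a\gamma_0\le R$, condition (2.1) gives

$$|x_1-x_0|\le\beta\,\frac{1-a\gamma_0}{1-2a\gamma_0},\qquad|F'(x_0)^{-1}F(x_0)|\le\frac b{1-a\gamma_0}.$$

By the first inequality, the first step has length less than $1/(4\gamma_0)$ whenever $\beta\gamma_0\le\alpha^*$ and $a\gamma_0\le0.23$.

By the second, Theorem 2.7 can be expressed in the data used in [1]. If $\gamma\le2\gamma_0$, the method converges whenever

$$b\gamma_0\le(3-2\sqrt2)(1-a\gamma_0). \tag{2.23}$$

For the function (2.19) with $x_{-1}=-a$, we have $b=\alpha(1-a)$. So (2.23) is also necessary for a convergence guarantee in terms of $(a,b,\gamma_0,\gamma)$.

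(b) For the same function, with $\gamma=\gamma_0=1$, the left side of (1.4) equals

$$\alpha\Big(1-\frac{2a^2}{1+a}\Big).$$

If $0<a\le R$, then (1.4) holds for some $\alpha>\alpha^*$, although $F$ has no zero. Hence (1.4), as printed in [1], is not sufficient for $a>0$.

We close with an example in which the two constants must differ.

**Example 2.10.** Let $x_0=0$ and

$$F(x)=x-0.17-\int_0^x2t\cos(25t)\,dt .$$

Since $|F'(x)-1|\le2|x|$, condition (2.3) holds with $\gamma_0=1$. Condition (2.4) holds with $\gamma=2$, because

$$|F''(x)|\le2+50|x|\le4+24|x|+96x^2\le\frac4{(1-2|x|)^3}.$$

On the other hand, $|F''(\pi/50)|=\pi$, while $2\gamma(1-\gamma\pi/50)^{-3}<3.1$ for $\gamma\le1.2$. So every admissible $\gamma$ exceeds $1.2$.

With $\beta=0.17$ we get $\beta\gamma>0.204>\alpha^*$. The criterion based on $\gamma$ therefore fails, and so does (1.4) when $x_{-1}$ is close to $x_0$. However, $\beta\gamma_0<\alpha^*$. By Theorem 2.7(A) and Remark 2.9(a), the Secant method converges for every $x_{-1}\in[-0.23,0.23]$, with R-order at least $(1+\sqrt5)/2$.

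## References

1. I. K. Argyros, *An improved error analysis for the Secant method under the gamma condition*, Punjab Univ. J. Math. **39** (2007), 1–11.
2. I. K. Argyros, *New sufficient convergence conditions for the secant method*, Czechoslovak Math. J. **55** (2005), 175–187.
3. I. K. Argyros and S. George, *Extending the solvability of equations using secant-type methods in Banach space*, J. Numer. Anal. Approx. Theory **50** (2021), 97–107.
4. I. K. Argyros and S. Hilout, *Weaker convergence conditions for the secant method*, Appl. Math. **59** (2014), 265–284.
5. A. Garijo and X. Jarque, *Global dynamics of the real secant method*, Nonlinearity **32** (2019), 4557–4578.
6. J. M. Gutiérrez and M. A. Hernández, *Newton's method under weak Kantorovich conditions*, IMA J. Numer. Anal. **20** (2000), 521–532.
7. M. A. Hernández and M. J. Rubio, *A uniparametric family of iterative processes for solving nondifferentiable equations*, J. Math. Anal. Appl. **275** (2002), 821–834.
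8. S. Smale, *Newton's method estimates from data at one point*, in: The Merging of Disciplines: New Directions in Pure, Applied, and Computational Mathematics, Springer, New York, 1986, 185–196.
9. X. H. Wang, *Convergence on the iteration of Halley family in weak conditions*, Chinese Sci. Bull. **42** (1997), 552–555.
10. X. H. Wang and D. F. Han, *On dominating sequence method in the point estimate and Smale's theorem*, Sci. China Ser. A **33** (1990), 135–144.
11. J.-C. Yakoubsohn, *Finding zeros of analytic functions: α-theory for secant type methods*, J. Complexity **15** (1999), 239–281.
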